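\documentclass[onecolumn, draftcls]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\usepackage{enumerate}

\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\Hold}{\mathsf{Hold}}
\newcommand{\Listen}{\mathsf{Listen}}
\newcommand{\Sit}{\mathsf{Sit}}
\newcommand{\Send}{\mathsf{Send}}
\newcommand{\Play}{\mathsf{Play}}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}

\begin{document}

\title{The Exact Cost of Adversarial Attacks in Heterogeneous Multi-Player Bandits Without Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a multi-player bandit with player-dependent rewards, in which collisions and adversarial attacks both produce zero reward and cannot be told apart. Magesh and Veeravalli obtained regret $O(\log^{1+\delta}T+W)$, where $T$ is the horizon and $W$ is the number of attacked rounds, using a side channel that the adversary cannot disturb. We give a policy that uses no side channel and no shared randomness. Against every adaptive adversary its regret is at most $J_1W+O(\log T)$, where $J_1$ is the value of the unique optimal matching. Attacking all arms destroys $J_1$ per round, so the coefficient of $W$ is exactly optimal, and there is no lower-order term in $W$. This bound requires a known lower bound on the mean rewards. Without one, the regret is at most $(J_1+\epsilon)W+O(\log T)$ for any chosen $\epsilon>0$, or $J_1W+O(\log T\log\log T)$. We also prove that private randomization is necessary: with two players, no deterministic policy achieves a coefficient below $2J_1$.
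\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit (MAB), a learner repeatedly chooses among arms with unknown mean rewards, and must in general lose order $\log T$ over $T$ rounds \cite{lairob}. In the \emph{multi-player} problem, $K$ learners share $M$ arms, and those who choose the same arm collide and earn nothing. The main application is uncoordinated spectrum access, with users as players and channels as arms; see \cite{survey} for a survey. Users at different locations see different channel qualities. The rewards are therefore heterogeneous, and the goal is to learn the best matching of players to arms.

The problem without attacks is well understood. The work in \cite{got} obtains nearly logarithmic regret through game-theoretic dynamics. Deliberate collisions are used to carry messages in \cite{sic}, and this idea gives logarithmic regret for heterogeneous rewards in \cite{metc}. The BEACON algorithm \cite{beacon} has regret $\tilde O(K^2M\log T/\Gamma)$, where $\Gamma$ is the gap between the two best matching values. This is the rate of the centralized optimistic algorithm analyzed in \cite{kveton}.

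An adversary that imitates collisions can corrupt such messages, and $O(\log T)$ attacks then cause linear regret for several standard algorithms \cite{mahesh}. The robust algorithms of \cite{mahesh} assume homogeneous rewards and a known gap. Their bounds multiply the number of attacks by $\log T$, unless attacks can be distinguished from ordinary collisions. The work closest to ours is that of Magesh and Veeravalli \cite{mv}, who treat heterogeneous rewards and indistinguishable attacks. They obtain regret $O(\log^{1+\delta}T+W)$, where $W$ is the number of attacked rounds. Their players exchange one-bit messages that are immune to attacks, and each arm must escape attack with positive probability in every round. A separate line of work considers fully adversarial rewards \cite{blps,shishen,gan}. There, regret $\tilde O(\sqrt T)$ is achievable against an oblivious adversary \cite{gan}, while an adaptive adversary can force linear regret \cite{blps}.

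An attacked round can destroy the full value $J_1$ of the optimal matching, so no policy can guarantee regret below $J_1W$. Without a protected channel one might expect a larger loss, because a well-timed attack also spoils unattacked rounds that were spent on the same message. We show that this additional loss can be avoided entirely.

\textbf{Our Contributions: } We remove the protected channel, the exponent $\delta$ and the probabilistic restriction on the attacks from the result of \cite{mv}, and we determine the exact coefficient of $W$. Given a lower bound on the means, our policy satisfies
\[
R(T)\le J_1W+O(\log T)
\]
against every adaptive adversary when the optimal matching is unique. As $\Gamma\to0$, the dominant part of the logarithmic term is $O(K^2M\log T/\Gamma)$, as in the attack-free bound of \cite{beacon}. We also give guarantees that need neither prior knowledge nor uniqueness. Finally, we prove two lower bounds. Even a centralized policy loses $J_1W+\Omega(\log(T-W))$. For two players, the coefficient of $W$ is at least $2J_1$ if the policy is deterministic or the adversary sees the current actions.

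The new ingredient is the signaling scheme of Section~\ref{sec:signal}. It relies on the known fact that an attack cannot create a positive reward \cite{shishen,mahesh}. Charging delays to rewards, and letting a sender infer from its own observations that the others are informed, both appear in \cite{gan} for an oblivious adversary. Our rule for adapting a probing probability is in the spirit of additive-increase multiplicative-decrease control \cite{chiujain} and of jamming-resistant medium access \cite{ars}. The learning layer adapts the batched optimism and differential reports of \cite{beacon}, with a summation argument from \cite{wangchen} and a standard restart schedule \cite{doubling}.

\section{System Model}\label{sec:model}

There are $K$ players and $M$ arms, with $2\le K\le M$ and $M\ge3$. This includes every multi-player system with $K<M$, which is the assumption stated in \cite{mv}. As there, the players have distinct IDs in $[K]=\{1,\dots,K\}$ and a common round counter.

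In round $t$, the adversary chooses $\mathbf w_t\in\{0,1\}^M$, and simultaneously each player $k$ chooses an arm $a_{t,k}$. Player $k$ is \emph{paid} on arm $m$ if $a_{t,k}=m$, no other player chooses $m$, and $w_{t,m}=0$. A paid player receives a fresh sample from an unknown distribution on $(0,1]$ with mean $\mu_k(m)$. All other players receive zero. Thus a zero means a collision or an attack, a property on which the algorithm of \cite{mv} also relies. Rewards of different players in the same round may be dependent.

A player sees only its own actions and rewards, and may toss private coins. There is no communication channel and no shared randomness. The adversary is \emph{adaptive}: it knows the policy, the distributions and the entire past of every player, but not the coins of the current round. It may attack any set of arms. A round is \emph{clean} if $\mathbf w_t=0$ and \emph{attacked} otherwise. We write $W$ for the expected number of attacked rounds up to time $T$.

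A matching $\pi=(\pi_1,\dots,\pi_K)$ assigns distinct arms to the players. We identify it with its set of pairs $e=(k,\pi_k)$. For any quantity $f_e$ indexed by pairs we put $f(\pi)=\sum_{e\in\pi}f_e$, and we write $\mu_e=\mu_k(m)$ for $e=(k,m)$. Let
\[
J_1=\max_\pi\mu(\pi),\qquad
\Gamma=\min\{J_1-\mu(\pi):\mu(\pi)<J_1\},\qquad
\mu_{\min}=\min_e\mu_e>0,
\]
with $\Gamma=\infty$ if all matchings are optimal. The parameter $\Delta$ of \cite{mv} equals $\Gamma/(2M)$. The players do not know $T$, $W$ or $\Gamma$. The regret is
\begin{equation}
R(T)=E\sum_{t=1}^T\Big(J_1-\sum_{k=1}^K\mu_k(a_{t,k})\ind{k\text{ is paid in round }t}\Big).
\end{equation}
The paid pairs of a round extend to a matching, so each round contributes between $0$ and $J_1\le K$.

\section{Algorithm}\label{sec:alg}

The policy is given in Algorithm~\ref{alg:main}. It has one input $\epsilon\in(0,1]$ and restarts in epochs of fixed lengths. An epoch of length $H$ uses the parameters
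\begin{equation}\label{eq:param}
L=\lceil5\ln H\rceil,\quad c=\Big\lceil\frac{12K^2}{\epsilon}\Big\rceil,\quad
N=128cL,\quad \eta=\frac1{512Mc},\quad n_h=8\cdot4^hL\quad(h\ge0).
\end{equation}

An epoch is a sequence of \emph{steps} of random duration. Each step starts in a state $(k,x)$, consisting of a player $k$ called the \emph{leader} and an arm $x$. There are two kinds of steps, both implemented by arm pulls alone in Section~\ref{sec:signal}.
\begin{itemize}
\item $\Send(y_0,y_1)$ requires $x,y_0,y_1$ to be distinct. It delivers a bit $\beta$ from the leader to all players, and the new state is $(k,y_\beta)$.
\item $\Play(\pi,i,n)$ requires $\pi_k=x$ and $i\ne k$. The players move to the matching $\pi$ and stay there until player $i$, called the \emph{timer}, has been paid $n$ times. The timer becomes the new leader.
\end{itemize}
To \emph{pass the lead} to $j\neq k$ means to run $\Play(\sigma,j,0)$ for a matching $\sigma$ with $\sigma_k=x$. All ties and unspecified choices are resolved by a fixed common rule.

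\begin{algorithm}[t]
\caption{Policy followed by every player}\label{alg:main}
\begin{algorithmic}
\FOR{epoch $\ell=0,1,2,\dots$}
\STATE Set $H=(KM)^{2^\ell}$ and discard all data. Start in state $(1,1)$, with $\hat\mu_e=1/2$ and $h_e=0$ for every pair $e$. Throughout, $r_e=2^{-h_e}$.
\STATE Repeat the following \emph{batch}, interrupting it when the epoch has lasted $H$ rounds.
\STATE \textbf{Matching phase:} Let $\pi$ maximize $\hat\mu(\pi)+3r(\pi)$. Let $(i,\pi_i)$ be a pair of $\pi$ with the smallest level, and call this level $h$. If $i$ is the leader, pass the lead to another player. If the state is now $(k,x)$ with $x\ne\pi_k$, run $\Send$ with $y_0=\pi_k$ and bit $0$.
\IF{$\hat\mu(\sigma)+r(\sigma)<\hat\mu(\pi)-r(\pi)$ for every matching $\sigma\ne\pi$}
\STATE \textbf{Exploitation phase:} Run $\Play(\pi,i,H)$, which fills the rest of the epoch.
\ELSE
\STATE \textbf{Exploration phase:} Run $\Play(\pi,i,n_h)$. Then, for $j=1,\dots,K$, pass the lead to $j$ if necessary, and let $j$ send its report in three $\Send$ steps.
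\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every player keeps a copy of a table containing an estimate $\hat\mu_e$ and a \emph{level} $h_e$ for each pair. The report of player $j$ concerns $e=(j,\pi_j)$. If $j$ has been paid fewer than $n_{h_e}$ times on $\pi_j$ in this epoch, it reports ``no change''. Otherwise it reports the $d\in\{-2,-1,0,1,2\}$ for which $\hat\mu_e+dr_e/2$ is closest to the average of its first $n_{h_e}$ payments on that arm. All players then set
\begin{equation}\label{eq:update}
\hat\mu_e\leftarrow\hat\mu_e+dr_e/2,\qquad h_e\leftarrow h_e+1.
\end{equation}
There are six possible reports. The two unused three-bit strings are read as ``no change''.

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds in the model of Section~\ref{sec:model}. For every $\epsilon\in(0,1]$, every adaptive adversary and every $T\ge1$, Algorithm~\ref{alg:main} satisfies
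\begin{equation}\label{eq:main}
R(T)\le\big(J_1+(\epsilon-\mu_{\min})^+\big)W
+C\min\Big\{\frac{K^2M\lambda}{\Gamma},\,K\sqrt{MT\lambda}\Big\}
+\frac{CK^6M^2D\lambda}{\epsilon},
\end{equation}
where $\lambda=\ln(KMT)$. One may always take $D=\lambda$. If the optimal matching is unique, one may take $D=\ln(12K/\Gamma)$.
\end{theorem}

\begin{corollary}\label{cor:main}
Suppose, as in \cite{mv}, that the optimal matching is unique. The following bounds hold with implied constants that do not depend on $T$, $W$ or the adversary.
\begin{enumerate}[(i)]
\item If $\epsilon\le\mu_{\min}$, then $R(T)\le J_1W+O(\log T)$.
\item For any fixed $\epsilon\in(0,1]$, we have $R(T)\le(J_1+\epsilon)W+O(\log T)$.
\item If epoch $\ell$ uses $\epsilon=1/(\ell+1)$, then $R(T)\le J_1W+O(\log T\log\log T)$.
\end{enumerate}
\end{corollary}

Parts (ii) and (iii) require no knowledge of the reward distributions. We have not optimized the numerical constants or the polynomial in the last term of \eqref{eq:main}.

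\textbf{Proof Sketch} In an epoch, let $S$ be the number of attacked rounds in which some player is paid. Each such round costs at most $J_1-\mu_{\min}$, so the attacked rounds cost at least $\mu_{\min}S$ less than the amount allowed for them by $J_1W$. An attacked round in which nobody is paid changes no variable of the algorithm except the round counter.

The clean rounds are of two types. In those where everybody plays the selected matching, the regret is that of a centralized optimistic algorithm (Lemma~\ref{lem:learn}). The others are overhead. The key estimate, Lemma~\ref{lem:overhead}, bounds their expected regret by $\epsilon E[S]$ plus a term that does not depend on the attacks. When $\epsilon\le\mu_{\min}$, the rewards collected during attacks therefore pay for all the delay that the attacks cause. The complete proof is in Appendix~\ref{apx:main}.

\section{Signaling Steps}\label{sec:signal}

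Since the adversary can erase any rounds it likes, the players measure progress by payments and not by elapsed time. A sender displays a symbol by occupying an arm, and a receiver reads it by being paid on the arms that the sender is not occupying. To find out whether the receivers have had this opportunity, the sender occasionally probes those arms itself. Each probe exposes the sender's own arm and so creates false evidence. The probing probability must decay fast enough to limit this evidence during an arbitrarily long attack, and recover quickly when the attack stops.

\subsection{Description of the Steps}

In each round a player is executing one of three \emph{operations}.
\begin{itemize}
\item $\Listen(Y)$: play a uniformly random arm of $[M]$ in each round. Stop when some arm of $Y$ has paid $N$ times during this operation, and output that arm. We say that the player \emph{hops}.
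\item $\Sit(x,n)$: play $x$ until paid $n$ times. This takes no rounds if $n=0$.
\item $\Hold(x;y,n)$, for $x\ne y$: start with $s=z=0$. In each round play $y$ with probability
\begin{equation}\label{eq:p}
p=\frac1{1/\eta+z/c},
\end{equation}
and otherwise play $x$. A payment on $x$ is a \emph{tick}; after it, set $s\leftarrow s+1$ and then $z\leftarrow\min\{z+1,|s-n|\}$. A payment on $y$ is a \emph{hit}; after it, set $z\leftarrow z/2$. Stop after $9L$ hits.
\end{itemize}
We abbreviate $\Hold(x;y,0)$ to $\Hold(x;y)$. In $\Sit$ and $\Hold$ the player is \emph{seated} on $x$, and in $\Hold$ its \emph{target} is $y$. Every $\Hold$ maintains
\begin{equation}\label{eq:inv}
0\le z\le|s-n|,\qquad p\le\eta.
\end{equation}

A step gives each player a list of operations. A player runs through its list and continues with its list for the next step, without waiting for the others. In state $(k,x)$ the lists for $\Send(y_0,y_1)$ are
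\begin{align*}
\text{leader }k:\quad&\Hold(y_\beta;x),\ \ \Hold(y_\beta;y_{1-\beta});\\
j\ne k:\quad&\Listen(\{x\}),\ \ \Listen(\{y_0,y_1\}).
\end{align*}
A receiver interprets the output of its second operation as $y_{1-\beta}$.

For $\Play(\pi,i,n)$, let $x'$ be the smallest arm outside $\{x,\pi_i\}$. Recall that $\pi_k=x$. The lists are
\begin{align*}
\text{leader }k:\quad&\Hold(\pi_i;x),\ \ \Hold(\pi_k;\pi_i,n),\ \ \Listen(\{x\});\\
j\notin\{i,k\}:\quad&\Listen(\{x\}),\ \ \Hold(\pi_j;\pi_i,n),\ \ \Listen(\{x\});\\
\text{timer }i:\quad&\Listen(\{x\}),\ \ \Listen(\{\pi_i\}),\ \ \Sit(\pi_i,n),\\
&\Hold(x;\pi_j)\text{ for each }j\notin\{i,k\}\text{ in turn},\ \ \Hold(x';x).
\end{align*}
The new state is $(i,x')$. For each $j\ne i$, including $j=k$, we call $\Hold(\pi_j;\pi_i,n)$ the \emph{watch} of player $j$.

A step lasts from the start of the leader's first operation to the end of the new leader's last operation. We divide a $\Play$ step into four parts. Part~1 is the leader's first operation. Part~2 lasts until the timer finishes $\Listen(\{\pi_i\})$. Part~3 is the timer's $\Sit$, and part~4 is the remainder.

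\subsection{Analysis of the Steps}

Fix an epoch and number its rounds $1,\dots,H$. Let $q_{t,j}(m)$ be the probability, given the past, that player $j$ plays $m$ in round $t$. Fix players $j\ne k$ and an arm $m$. In rounds with $q_{t,j}(m)<q_{t,k}(m)$, define
\begin{equation}\label{eq:rho}
\rho_t=\frac{q_{t,j}(m)}{1-q_{t,j}(m)}\cdot\frac{1-q_{t,k}(m)}{q_{t,k}(m)},\qquad
X_t=\ind{j\text{ is paid on }m},\qquad Y_t=\rho_t\ind{k\text{ is paid on }m}.
\end{equation}
In all other rounds put $X_t=Y_t=0$. An attack on $m$ affects both players alike, so $X_t$ and $Y_t$ have the same conditional mean whatever the adversary does. We will use the inequalities
\begin{align}
\sum_{t\in I}X_t&\le2\sum_{t\in I}Y_t+3L&&\text{for all $j\ne k$, all $m$ and all intervals }I\subseteq[H],\label{eq:race}\\
|\bar\mu_{e,h}-\mu_e|&\le2^{-h}/4&&\text{for all pairs $e$ and all }h\ge0,\label{eq:est}
\end{align}
where $\bar\mu_{e,h}$ is the average of the first $n_h$ payments of $e$, once these have been received. Let $\tau$ be the first round at the end of which one of these inequalities is violated, with $\tau=\infty$ if there is none.

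\begin{lemma}\label{lem:fail}
For every adaptive adversary, $P\{\tau\le H\}\le2/H$.
\end{lemma}

Call a round $t$ of the epoch \emph{regular} if $t\le\tau$ and the round lies within the horizon $T$. Whether a round is regular is determined before it is played. We say that the system is \emph{ready} in state $(k,x)$ if all players have finished their lists for all earlier steps and decoded all earlier bits correctly, $k$ is about to begin its next list, and no other player has finished the $\Listen(\{x\})$ that opens its next list. The system is ready at the start of the epoch.

\begin{lemma}\label{lem:steps}
Throughout the regular rounds, every step starts with the system ready in the prescribed state. In a $\Send$ step, all players other than the leader hop. In a $\Play(\pi,i,n)$ step the four parts occur in order, and:
\begin{enumerate}[(i)]
\item in part 1, the timer hops, and every $j\notin\{i,k\}$ hops or is in its watch;
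\item in parts 2 and 3, every $j\ne i$ is in its watch;
\item in part 4, every $j\ne i$ is in its watch or hops.
\end{enumerate}
\end{lemma}

A regular round is \emph{productive} if it is clean, it lies in part 3 of some $\Play(\pi,i,n)$, and every player $j$ plays $\pi_j$. All players are paid in such a round, so this step has at most $n$ productive rounds. Let $V$ be the number of regular rounds that are clean but not productive. Let $S$ be the number of regular rounds that are attacked and in which some player is paid.

\begin{lemma}\label{lem:overhead}
Let $Q$ be a deterministic upper bound on the number of $\Hold$ operations begun in regular rounds. Then
\[
K\,E[V]\le\epsilon\,E[S]+30000\,KMcLQ.
\]
\end{lemma}

These three lemmas are proved in Appendix~\ref{apx:lemmas}.

\section{Lower Bounds}\label{sec:lower}

The first part of the next theorem shows that Corollary~\ref{cor:main}(i) has the best coefficient of $W$ and the best order in $T$. The second shows that this coefficient depends on the current actions being hidden from the adversary.

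\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}[(a)]
\item Let $0<\gamma\le1/8$, and let $0\le W<T$ be integers. For every policy, even a centralized one, there is an instance with a unique optimal matching, $\Gamma=\gamma$ and $\mu_{\min}\ge1/4$, on which attacking all arms in the first $W$ rounds gives
\[
R(T)\ge J_1W+\frac{\ln((T-W)\gamma^2)}{94\gamma}.
\]
\item Let $K=2$. There are two instances with deterministic rewards, unique optimal matchings, $J_1=2$ and $\Gamma=\mu_{\min}=1/2$, with the following property. Suppose that the policy is deterministic, or that the adversary may see the current actions before attacking. Then for every $\alpha<2J_1$ and every $T$, on one of the two instances some adversary forces
\[
R(T)\ge\alpha W+\tfrac12\min\{2J_1-\alpha,\tfrac12\}\,T.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{apx:lower}. We leave open whether $J_1W+O(\log T)$ is achievable with no knowledge of $\mu_{\min}$, and whether it is achievable when $K=M=2$.

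\appendices

\section{Exploration Phase}\label{apx:explore}

\begin{lemma}\label{lem:learn}
The following statements hold on every sample path of an epoch.
\begin{enumerate}[(a)]
\item For every $\gamma>0$, the productive rounds with regret at least $\gamma$ have total regret at most $1024K^2ML/\gamma$.
\item At most $1+KML$ batches begin in regular rounds. If the optimal matching is unique, this number is also at most $1+KM\log_2(12K/\Gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We consider regular rounds only. By Lemma~\ref{lem:steps}, all players use the same table in each batch.

We first show that $|\hat\mu_e-\mu_e|\le r_e$ always holds. It is true initially. At an update, \eqref{eq:est} and the induction hypothesis give $|\bar\mu_{e,h_e}-\hat\mu_e|\le5r_e/4$. One of the five values $\hat\mu_e+dr_e/2$ is therefore within $r_e/4$ of $\bar\mu_{e,h_e}$. The new estimate is thus within $r_e/2$ of $\mu_e$, as required.

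It follows that a matching which passes the test for exploitation is optimal. Also, if $\pi^*$ is optimal, then the selected matching $\pi$ satisfies
\begin{equation}\label{eq:opt}
J_1\le\hat\mu(\pi^*)+3r(\pi^*)\le\hat\mu(\pi)+3r(\pi)\le\mu(\pi)+4r(\pi).
\end{equation}

(a) Passing the lead creates no productive rounds, and productive rounds of the exploitation phase have zero regret. Let $P_e$ count the productive rounds of exploration phases so far in which $e$ was played. We claim that $P_e<n_{h_e}$ at the start of each batch. During a batch, $P_e$ changes only for $e\in\pi$, and grows by at most $n_h\le n_{h_e}$. It therefore stays below $2n_{h_e}$. If the level of $e$ is then raised, its threshold becomes $4n_{h_e}$. If not, $e$ has been paid fewer than $n_{h_e}$ times. In both cases the claim persists.

Hence in a productive round of an exploration phase, with that round included in $P_e$, every $e\in\pi$ satisfies $P_e\le16L/r_e^2$, that is, $r_e\le4\sqrt{L/P_e}$. If the regret $g$ of this round is at least $\gamma$, then \eqref{eq:opt} gives
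\[
g\le2g-\gamma\le\sum_{e\in\pi}\Big(32\sqrt{L/P_e}-\frac\gamma K\Big)^+.
\]
For each pair, $P_e$ takes each positive integer value in at most one of these terms. The total is therefore at most
\[
KM\int_0^\infty\Big(32\sqrt{L/v}-\frac\gamma K\Big)^+dv=\frac{1024K^2ML}{\gamma}.
\]

(b) In a completed batch the timer is paid at least $n_h$ times on $\pi_i$, so the level of its pair rises from $h$ to $h+1$. This can happen only once for each pair and each $h$. It requires $n_h\le H$, which holds for at most $L$ values of $h$. This proves the first bound.

Suppose now that the optimal matching is unique and $r(\pi)<\Gamma/6$. By \eqref{eq:opt}, $\pi$ is optimal. For $\sigma\ne\pi$ we then have $\hat\mu(\sigma)-r(\sigma)\le\mu(\sigma)\le\hat\mu(\pi)+r(\pi)-\Gamma$, and so
\begin{align*}
2\big(\hat\mu(\sigma)+r(\sigma)\big)
&=\big(\hat\mu(\sigma)-r(\sigma)\big)+\big(\hat\mu(\sigma)+3r(\sigma)\big)\\
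&\le2\hat\mu(\pi)+4r(\pi)-\Gamma<2\big(\hat\mu(\pi)-r(\pi)\big).
\end{align*}
Thus $\pi$ passes the test. A batch that explores must therefore have $K2^{-h}\ge r(\pi)\ge\Gamma/6$. At most $\log_2(12K/\Gamma)$ values of $h$ satisfy this, which proves the second bound.
\end{proof}

\section{Proof of Main Result}\label{apx:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider epoch $\ell$. Let $T_\ell$ be the number of its rounds within the horizon. Let $W_\ell$ be the expected number of these that are attacked, and let $R_\ell$ be their expected regret.

A batch contains at most $K+2$ steps of type $\Play$, each with $2K-1$ operations $\Hold$. It also contains at most $3K+1$ steps of type $\Send$, each with two. This is at most $2K^2+9K\le7K^2$ operations $\Hold$ per batch. If an epoch $\ell\ge1$ starts within the horizon, then the preceding epoch is shorter than $T$, so $H<T^2$. Hence $L=O(\lambda)$ in every epoch that we consider. By Lemma~\ref{lem:learn}(b), we may take $Q=O(K^3MD)$ in Lemma~\ref{lem:overhead}. All implied constants in this proof are absolute.

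We divide the rounds of the epoch into four classes.
\begin{enumerate}
\item Attacked rounds. Each costs at most $J_1$, and those counted by $S$ cost at most $J_1-\mu_{\min}$. Their expected regret is at most $J_1W_\ell-\mu_{\min}E[S]$.
\item Clean rounds after $\tau$. By Lemma~\ref{lem:fail}, their expected regret is at most $KH\cdot2/H=2K$.
\item Clean regular rounds that are not productive. By Lemma~\ref{lem:overhead} and \eqref{eq:param}, their expected regret is at most $\epsilon E[S]+O(K^6M^2DL/\epsilon)$.
\item Productive rounds. By Lemma~\ref{lem:learn}(a), their expected regret $G_\ell$ is at most $1024K^2ML/\Gamma$. It is also at most $\gamma T_\ell+1024K^2ML/\gamma$ for every $\gamma>0$.
\end{enumerate}
Since $0\le E[S]\le W_\ell$, adding these bounds gives
\begin{equation}\label{eq:epoch}
R_\ell\le\big(J_1+(\epsilon-\mu_{\min})^+\big)W_\ell+G_\ell+O\big(K^6M^2DL/\epsilon\big).
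\end{equation}
The value of $\ln H$ doubles from one epoch to the next, so the values of $L$ sum to $O(\lambda)$. Moreover, $\sum_\ell W_\ell=W$ and $\sum_\ell T_\ell=T$. Summing \eqref{eq:epoch}, with $\gamma=K\sqrt{M\lambda/T}$ in the second bound on $G_\ell$, proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Parts (i) and (ii) follow directly from \eqref{eq:main}. For (iii), apply \eqref{eq:epoch} with $\epsilon=1/(\ell+1)$. Only finitely many epochs have $\epsilon>\mu_{\min}$, and their total length depends only on the instance. The terms $(\epsilon-\mu_{\min})^+W_\ell$ therefore sum to $O(1)$. Every epoch that starts within the horizon has $\ell+1=O(\log\log T)$, which gives the claim.
\end{proof}

\section{Preliminaries on the Operations}\label{apx:prelim}

The first lemma is deterministic. Part (a) limits the false evidence created by a $\Hold$, and part (b) limits its delay. In both sums, $p$ is the value of \eqref{eq:p} used in the round in question.

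\begin{lemma}\label{lem:hold}
Every $\Hold$ operation, whether completed or not, has the following properties.
\begin{enumerate}[(a)]
\item $\sum_{\text{ticks}}p\le25cL$.
\item Let $I$ be an interval of its rounds, let $z_I$ be the value of $z$ at the start of $I$, and let $t_I$ be the number of ticks in $I$. Then
\[
\sum_{\text{hits in }I}\frac1p\le\frac{9L}\eta+\frac2c\,(z_I+t_I).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $u=c/\eta+z$, so that $p=c/u$ and $u\ge2+z$. Consider a tick that raises the counter to $s$, and let $z$ and $u$ denote the values before it. Call the tick \emph{free} if $z+1\le|s-n|$, and \emph{capped} otherwise.

At a capped tick we have $u>|s-n|+1$. There are at most $H$ ticks, and each value of $|s-n|$ occurs at most twice. Thus
\[
\sum_{\text{capped}}1/u\le2(1+\ln H)\le2L.
\]
By \eqref{eq:inv}, $z\le|s-1-n|\le|s-n|+1$. A capped tick therefore lowers $u$ by at most $1$, and lowers $\ln u$ by at most $2/u$. A hit lowers $\ln u$ by at most $\ln2$. A free tick raises $\ln u$ by $\ln(1+1/u)\ge1/(2u)$. The net increase of $\ln u$ is at most $\ln(1+H)\le L$. Therefore
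\[
\sum_{\text{free}}\frac1{2u}\le L+4L+9L\ln2\le11.5L.
\]
The sum of $1/u$ over all ticks is thus at most $25L$.

(b) A hit lowers $z$ by half its value, a tick raises it by at most $1$, and $z$ stays nonnegative. Hence $\sum_{\text{hits in }I}z/2\le z_I+t_I$. The claim follows from \eqref{eq:p}, since there are at most $9L$ hits.
\end{proof}

\begin{lemma}\label{lem:races}
Let $j\ne k$ be players, let $m$ be an arm, and let $I$ be an interval of rounds before $\tau$.
\begin{enumerate}[(a)]
\item Suppose that throughout $I$, player $j$ hops and player $k$ is seated on $m$, within at most $M-1$ operations $\Hold$. Then $j$ is paid on $m$ fewer than $N$ times in $I$.
\item Suppose that throughout $I$, player $j$ has target $m$ and player $k$ is seated on $m$, within a single $\Hold$. Then $j$ has at most $4L$ hits in $I$.
\item Suppose that throughout $I$, player $j$ has target $m$ and player $k$ hops. If $k$ is paid on $m$ at most $N$ times in $I$, then $j$ has at most $4L$ hits in $I$.
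\end{enumerate}
\end{lemma}

\begin{proof}
We have $\eta<1/M<1-\eta$, so in all three cases $q_{t,j}(m)<q_{t,k}(m)$ on $I$. The quantity to be bounded is thus the left side of \eqref{eq:race}. In (a) and (b), the payments of $k$ on $m$ are its ticks. Let $p$ be its probing probability.

In (a), $\rho_t\le2p/(M-1)$. By Lemma~\ref{lem:hold}(a), the right side of \eqref{eq:race} is at most $100cL+3L<N$. In (b), $\rho_t\le4\eta p$, so the right side is at most $200\eta cL+3L\le4L$. In (c), $\rho_t\le2\eta M$, so it is at most $4\eta MN+3L=4L$.
\end{proof}

\section{Proof of Lemmas}\label{apx:lemmas}

We write $E_t$ for expectation given the history before round $t$ and the attack $\mathbf w_t$. Under this conditioning the players' actions are independent, with laws $q_{t,j}$.

\begin{proof}[Proof of Lemma~\ref{lem:fail}]
Fix $j$, $k$ and $m$. Write $q_a=q_{t,a}(m)$ and $\theta=(1-w_{t,m})\prod_{a\ne j,k}(1-q_a)$. If $q_j<q_k$, then $0\le\rho_t<1$ and
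\[
E_t[X_t]=q_j(1-q_k)\theta=\rho_t\,q_k(1-q_j)\theta=E_t[Y_t].
\]
Otherwise both means are zero. Two players cannot be paid on the same arm, so $X_tY_t=0$. Since $X_t,Y_t\in[0,1]$, convexity gives
\[
e^{(X_t-2Y_t)/3}\le1+(e^{1/3}-1)X_t-(1-e^{-2/3})Y_t\le1+0.4(X_t-Y_t).
\]
Hence $E\big[\exp\big(\sum_{t\in I}(X_t-2Y_t)/3\big)\big]\le1$ for each fixed interval $I$. By Markov's inequality, each instance of \eqref{eq:race} fails with probability at most $e^{-L}\le H^{-5}$. Since $H\ge KM$, there are at most $K^2MH^2\le H^4$ instances.

Whether a pair is paid is decided before its reward is drawn. Its successive payments can therefore be viewed as the initial terms of an i.i.d.\ sequence. By Hoeffding's inequality, each instance of \eqref{eq:est} fails with probability at most $2\exp(-2n_h4^{-h}/16)=2e^{-L}$. At most $KMH\le H^2$ instances have $n_h\le H$. The total failure probability is at most $H^{-1}+2H^{-3}\le2/H$.
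\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
We use induction on the rounds. To determine what the players are doing in a regular round, we apply Lemma~\ref{lem:races} only to intervals of earlier rounds. These lie before $\tau$, and the players' roles in them are already known. Statements about the end of an operation or part apply when it ends before $\tau$. Suppose that a step starts with the system ready in state $(k,x)$.

\emph{The step $\Send$.} The leader is seated on $y_\beta$ for $2\le M-1$ operations. By Lemma~\ref{lem:races}(a), every other player is paid on $y_\beta$ fewer than $N$ times during the step. So its $\Listen(\{y_0,y_1\})$ cannot output $y_\beta$, and it cannot finish the $\Listen(\{y_\beta\})$ that opens the next step. In particular, it hops throughout.

Each of the leader's operations ends with $9L>4L$ hits. By Lemma~\ref{lem:races}(c), every other player is paid more than $N$ times on $x$ during the first operation, and so finishes $\Listen(\{x\})$. Likewise, it is paid more than $N$ times on $y_{1-\beta}$ during the second operation. By the end of the step it has therefore finished $\Listen(\{y_0,y_1\})$ with the correct output. The system is then ready in state $(k,y_\beta)$.

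\emph{The step $\Play$, part 1.} The leader is seated on $\pi_i$. By Lemma~\ref{lem:races}(a), the timer cannot finish $\Listen(\{\pi_i\})$ in this part. By Lemma~\ref{lem:races}(b), each watch that has begun gets at most $4L$ hits in it. This proves (i). Suppose that some player had not finished its opening $\Listen(\{x\})$ by the end of this part. It would have hopped throughout, with fewer than $N$ payments on $x$. The leader would then have at most $4L$ hits by Lemma~\ref{lem:races}(c), a contradiction. So when part 2 begins, the timer is in $\Listen(\{\pi_i\})$ and all other players are in their watches.

\emph{Parts 2 and 3.} In part 2 the timer hops and is paid on $\pi_i$ at most $N$ times. By Lemma~\ref{lem:races}(c), each watch gets at most $4L$ further hits. In part 3 the timer always plays $\pi_i$, so no watch gets a hit. Since $8L<9L$, no watch ends before part 4. This proves (ii).

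\emph{Part 4.} The timer is first seated on $x$ for $K-2\le M-1$ operations. By Lemma~\ref{lem:races}(a), nobody finishes its closing $\Listen(\{x\})$ during these operations. The timer is then seated on $x'$ for one operation. By the same lemma, nobody finishes the $\Listen(\{x'\})$ that opens the next step. So a player that has finished its watch hops until the step ends, which proves (iii).

For $j\notin\{i,k\}$, Lemma~\ref{lem:races}(b) shows that the timer's $\Hold(x;\pi_j)$ gets at most $4L$ hits while $j$ is in its watch. All these players have therefore finished their watches when $\Hold(x';x)$ begins. Similarly, this last operation gets at most $4L$ hits while $k$ is in its watch. It thus has a final interval with at least $5L$ hits, throughout which every $j\ne i$ hops. By Lemma~\ref{lem:races}(c), each of these players is paid on $x$ more than $N$ times in that interval, and so has finished its closing $\Listen(\{x\})$ by the end of the step. The system is then ready in state $(i,x')$.
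\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overhead}]
All rounds in this proof are regular. Write $V=V_1+V_2+V_3$, where $V_2$ and $V_3$ are the contributions of parts 2 and 3 of the $\Play$ steps. The term $V_1$ covers the $\Send$ steps and parts 1 and 4. The step and part to which a round belongs are determined before it is played.

Call an arm \emph{vacant} if nobody is seated on it. Each player chooses a vacant arm with probability at most $1/M$. In a clean round, a player that chooses a vacant arm is therefore paid with conditional probability at least
\begin{equation}\label{eq:vacant}
(1-1/M)^{K-1}\ge(1-1/M)^{M-1}\ge1/3.
\end{equation}

\emph{Bound on $V_1$.} Define the \emph{window} of a watch to be its rounds in part 4. Define the window of any other $\Hold$ to be all its rounds. In the notation of Lemma~\ref{lem:hold}(b), we claim that
\begin{equation}\label{eq:windows}
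\sum_{\text{nonempty windows }I}(z_I+t_I)\le K(S+V).
\end{equation}
Let $U$ be the number of nonproductive rounds in which somebody is paid, so that $U\le S+V$. The $\Hold$ operations that are not watches start with $z=0$, are disjoint in time, and lie outside part 3. Together they contribute at most $U$.

Now consider a watch with a nonempty window $I$, in a step $\Play(\pi,i,n)$ with $P$ productive rounds. Let $U'$ and $U''$ be the contributions to $U$ of parts 1--3 and of part 4 of this step, respectively. Let $s$ be the tick count of the watch at the start of part 4. Each productive round gives the watch a tick and the timer a payment, and the timer is paid exactly $n$ times in part 3. Hence both $s$ and $n$ lie in $[P,P+U']$. By \eqref{eq:inv},
\[
z_I\le|s-n|\le U',\qquad t_I\le U''.
\]
Each $\Play$ step has $K-1$ watches, so all watches together contribute at most $(K-1)U$. This proves \eqref{eq:windows}.

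In every round of a $\Send$ step, of part 1 or of part 4, some $\Hold$ is in its window and has a vacant target. This follows from Lemma~\ref{lem:steps}. In a $\Send$ step or in part 1, we may take the leader's operation. In part 4 the arm $\pi_i$ is vacant, so we may take any unfinished watch. If all watches have finished, the timer is the only seated player, and we take its operation.

Select one such operation in each of these rounds, by a fixed rule depending on the past. Let $p_t$ be its probing probability, and let $A_t$ indicate that it gets a hit. If the round is clean, then $E_t[A_t/p_t]\ge1/3$ by \eqref{eq:vacant}. Lemma~\ref{lem:hold}(b) and \eqref{eq:windows} now give
\begin{equation}\label{eq:V1}
E[V_1]\le3E\sum_t\frac{A_t}{p_t}
\le3E\sum_{\text{windows }I}\ \sum_{\text{hits in }I}\frac1p
\le\frac{27LQ}\eta+\frac{6K}c\,E[S+V].
\end{equation}

\emph{Bound on $V_2$.} In part 2 the arm $\pi_i$ is vacant. By \eqref{eq:vacant}, the timer is paid on it with probability at least $1/(3M)$ in each clean round. There are at most $N$ such payments per step, and at most $Q$ steps. Thus $E[V_2]\le3MNQ$.

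\emph{Bound on $V_3$.} A clean round of part 3 is nonproductive only if some watch plays its target. For $j\ne i$, no player other than $j$ plays $\pi_j$ in this part. So in a clean round, a watch plays its target with probability $p$ and ticks with probability $1-p\ge1/2$. By Lemma~\ref{lem:hold}(a),
\[
E[V_3]\le2E\sum_{\text{watches}}\ \sum_{\text{ticks}}p\le50cLQ.
\]

Adding the three bounds and using \eqref{eq:param}, we obtain
\[
E[V]\le\frac\epsilon{2K}\,E[S+V]+(13824+384+50)\,McLQ.
\]
Since $V\le H$ and $\epsilon/(2K)\le1/2$, we may move the term in $E[V]$ to the left side. This gives $E[V]\le(\epsilon/K)E[S]+30000\,McLQ$.
\end{proof}

\section{Proof of the Lower Bounds}\label{apx:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We use a standard two-point argument, as in \cite{bpr}. Give the pair $(2,1)$ and all pairs $(k,k)$ the constant reward $1/2$. Let the reward of $(1,2)$ take the values $1/4$ and $3/4$, with mean $1/2+\gamma$ in instance $+$ and $1/2-\gamma$ in instance $-$. Give all other pairs the constant reward $1/4$. In instance $-$ the identity is the unique optimal matching. In instance $+$ the unique optimal matching exchanges the arms of players 1 and 2. Both instances have $\Gamma=\gamma$.

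The first $W$ rounds cost exactly $J_1W$ and reveal nothing. Let $n=T-W$, and let $R'$ be the larger of the two expected regrets over the remaining $n$ rounds. Let $Z$ be the number of payments of the pair $(1,2)$. The regret over these rounds is at least $\gamma Z$ in instance $-$, and at least $\gamma(n-Z)$ in instance $+$.

The Kullback--Leibler divergence between the two reward laws of $(1,2)$ is at most $(4\gamma)^2/(3/16)\le86\gamma^2$. By the chain rule, the laws $P_-$ and $P_+$ of the whole history satisfy $\mathrm{KL}(P_-\|P_+)\le86\gamma^2E_-[Z]\le86\gamma R'$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{ls} states that $P_-(A)+P_+(A^c)\ge\frac12e^{-\mathrm{KL}(P_-\|P_+)}$ for every event $A$. With $A=\{Z\ge n/2\}$, it gives
\[
2R'\ge\frac{n\gamma}4\,e^{-86\gamma R'}.
\]
Hence $n\gamma^2\le8\gamma R'e^{86\gamma R'}\le e^{94\gamma R'}$, which is the claim.
\end{proof}

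\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
In instance $b\in\{1,2\}$, player 1 has reward $1$ on arm $b$, player 2 has reward $1$ on arms 1 and 2, and all other rewards are $1/2$. The unique optimal matching is $(b,3-b)$.

Run the policy on the two instances in parallel, using the same coins for the two copies of player 2. We keep the histories of these copies equal, so that they choose the same arm $a$ in each round. If player 1 chooses $a$ in exactly one run, attack all arms in the other run. Otherwise attack nothing. Player 2 then receives the same reward in both runs, as required. Each run is a valid game against an adversary that sees the current actions and privately simulates the other copy of player 1. If the policy is deterministic, an ordinary adaptive adversary can compute these actions from the past.

In a round with an attack, both runs earn zero, so their regrets sum to $2J_1$. In any other round, the arm $a$ differs from $3-b$ for at least one $b$, so the regrets sum to at least $1/2$. At most one run is attacked in each round. With superscripts denoting the instance, and $\bar W=W^{(1)}+W^{(2)}\le T$, we obtain
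\[
\sum_{b=1}^2\big(R^{(b)}(T)-\alpha W^{(b)}\big)
\ge(2J_1-\alpha)\bar W+\tfrac12(T-\bar W)
\ge\min\{2J_1-\alpha,\tfrac12\}\,T.
\]
One of the two summands is at least half of the right side.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ars} B.~Awerbuch, A.~Richa, and C.~Scheideler. A jamming-resistant MAC protocol for single-hop wireless networks. In \emph{Proc. PODC}, 2008.

\bibitem{doubling} L.~Besson and E.~Kaufmann. What doubling tricks can and can't do for multi-armed bandits. arXiv:1803.06971, 2018.

\bibitem{got} I.~Bistritz and A.~Leshem. Distributed multi-player bandits -- a game of thrones approach. In \emph{Proc. NeurIPS}, 2018.

\bibitem{metc} E.~Boursier, E.~Kaufmann, A.~Mehrabian, and V.~Perchet. A practical algorithm for multiplayer bandits when arm means vary among players. In \emph{Proc. AISTATS}, 2020.

\bibitem{sic} E.~Boursier and V.~Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In \emph{Proc. NeurIPS}, 2019.

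\bibitem{survey} E.~Boursier and V.~Perchet. A survey on multi-player bandits. arXiv:2211.16275, 2022.

\bibitem{blps} S.~Bubeck, Y.~Li, Y.~Peres, and M.~Sellke. Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without. In \emph{Proc. COLT}, 2020.

\bibitem{bpr} S.~Bubeck, V.~Perchet, and P.~Rigollet. Bounded regret in stochastic multi-armed bandits. In \emph{Proc. COLT}, 2013.

\bibitem{chiujain} D.-M.~Chiu and R.~Jain. Analysis of the increase and decrease algorithms for congestion avoidance in computer networks. \emph{Computer Networks and ISDN Systems}, 17(1):1--14, 1989.

\bibitem{gan} C.~Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.

\bibitem{kveton} B.~Kveton, Z.~Wen, A.~Ashkan, and C.~Szepesv\'ari. Tight regret bounds for stochastic combinatorial semi-bandits. In \emph{Proc. AISTATS}, 2015.

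\bibitem{lairob} T.~L.~Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

\bibitem{ls} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{mv} A.~Magesh and V.~V.~Veeravalli. Heterogeneous multi-player multi-armed bandits robust to adversarial attacks. arXiv:2501.17882, 2025.

\bibitem{mahesh} S.~Mahesh, A.~Rangi, H.~Xu, and L.~Tran-Thanh. Multi-player bandits robust to adversarial collisions. arXiv:2211.07817, 2022.

\bibitem{shishen} C.~Shi and C.~Shen. On no-sensing adversarial multi-player multi-armed bandits with collision communications. arXiv:2011.01090, 2020.

\bibitem{beacon} C.~Shi, W.~Xiong, C.~Shen, and J.~Yang. Heterogeneous multi-player multi-armed bandits: Closing the gap and generalization. In \emph{Proc. NeurIPS}, 2021.

\bibitem{wangchen} Q.~Wang and W.~Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. In \emph{Proc. NeurIPS}, 2017.

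\end{thebibliography}

\end{document}
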